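\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Lipschitz duality on walks and a Dvoretzky--Rogers theorem for vertex-transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the locally finite vertex-transitive graphs on which the distance between walks can be recovered by duality with real Lipschitz functions. These are the graphs whose identity map is Lipschitz summing, and we prove that they are exactly the finite-dimensional ones. If the summing norm is at most $K$, the graph embeds quasi-isometrically in a Euclidean space of dimension at most $108K^2$. The constants depend only on $K$, and not on the degree or the number of vertices. The order $K^2$ is optimal. An infinite graph of this kind is quasi-isometric to $\R^k$ with $k\le K^2$. In particular, a finitely generated group has a Lipschitz summing identity if and only if it is virtually abelian. The proof rests on a flatness theorem for walks that needs no symmetry or growth assumption.
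\end{abstract}

\end{frontmatter}

\section{Introduction}

A standard way of studying a graph as a metric space is to observe it through real Lipschitz functions. This idea underlies Bourgain's embedding theorem \cite{Bo85}, the dominated $\ell_1$ metrics of Matou\v sek and Rabinovich \cite{MR}, and the Lipschitz summing maps of Farmer and Johnson \cite{FJ}. Arnau, Gonz\'alez Cort\'es, S\'anchez P\'erez and Sanjuan \cite{AGSS} have applied it to trajectories. They give the space of walks a weighted metric $d_\tau$ and put it in duality with the Lipschitz functions on the vertices, called evaluations. They then seek to represent by evaluations the proximities between walks that satisfy an inequality called $1$-concavity. Their work leads to two questions. For which graphs is $d_\tau$ itself $1$-concave, so that the duality recovers the metric? And how many evaluations are then needed?

The first question asks when the identity of the graph is Lipschitz summing. For Banach spaces the answer is the Dvoretzky--Rogers theorem: the identity is summing only in finite dimension, and its $2$-summing norm is the square root of the dimension \cite{DJT}. No such statement holds for all graphs, since stars with any number of long arms have $2$-summing norm at most $\sqrt2$. The available results on graphs are mainly bounds in terms of the number of vertices or the Euclidean distortion, and computations for special graphs \cite{Bo85,FJ,MR,PT}.

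In this paper we show that the linear theorem survives when the linear structure is replaced by transitivity. Let $G$ be a finite or locally finite vertex-transitive graph, and suppose that $d_\tau$ is $1$-concave with constant $K$. Our main result (Theorem \ref{main}) provides $N\le108K^2$ evaluations $\varphi_1,\dots,\varphi_N$, each $1$-Lipschitz, such that
\begin{equation}\label{goal}
d(x,y)\le D\max_{j\le N}|\varphi_j(x)-\varphi_j(y)|+r\qquad\text{for all vertices }x,y,
\end{equation}
where $D$ and $r$ depend only on $K$. Conversely, \eqref{goal} implies $1$-concavity with constant $ND+2r$. The order of $N$ is optimal, so both questions are answered for this class of graphs.

The closest earlier work is that of de Cornulier, Tessera and Valette \cite{CTV}. They conjectured that a finitely generated group that embeds quasi-isometrically in Hilbert space is virtually abelian, and proved this for groups with Shalom's property $H_{FD}$. We obtain the conclusion for all finitely generated groups, under the stronger hypothesis that the identity is summing. For finite graphs Hilbert embeddability alone cannot bound the dimension, as discretized Euclidean tori show. The structure theorems of \cite{BFT,TT} for transitive graphs assume a growth bound, whereas here polynomial growth is a conclusion. Similarly, our flatness theorem is related to the coarse tangent fields of David, Eriksson-Bique and Schul \cite{DES}, which are constructed for doubling subsets of Hilbert space. Doubling would not by itself give \eqref{goal}, since such subsets need not embed in any Euclidean space \cite{OAI}.

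Section \ref{s2} expresses the duality constant through a measure on the evaluations. In Section \ref{s3} we prove that, outside a bounded number of scales, walks follow subspaces of dimension about $K^2$. Section \ref{s4} contains the main theorem. In Section \ref{s5} we apply it to proximities and to groups and give examples, and Section \ref{s6} describes what is left open.

We now fix the notation, following \cite{AGSS}. A graph $G=(V,E)$ is countable, connected and non-directed, has at least two vertices, and has a loop at every vertex. It need not be bounded. We write $d$ for the shortest path distance and $B_G(z,R)$ for its closed balls. A \emph{walk} is a sequence $w\colon\mathbb N\to V$ with $d(w(i),w(i+1))\le1$, and a \emph{walk of length $n$} is a finite sequence $x_0,\dots,x_n$ with the same property. Fix $v_0\in V$. The \emph{evaluations} are the real Lipschitz functions on $V$ that vanish at $v_0$. Those that are $1$-Lipschitz form a set $\Omega$, which is compact and metrizable for pointwise convergence. Any $1$-Lipschitz function is regarded as an element of $\Omega$ by subtracting its value at $v_0$.

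Hilbert spaces are real, their closed balls are written $B(z,R)$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$. The letter $C$ without a subscript denotes an absolute constant that may change between statements.

\section{The duality constant of a graph}\label{s2}

This section relates the duality on walks to summing norms and introduces the Hilbert space in which we will work. Fix positive weights $\tau_i$ with sum $1$. For walks $w,u$, a set $A\subset\mathbb N$ and $\varphi\in\Omega$, put
$$
d_\tau(w,u,A)=\sum_{i\in A}\tau_i\,d(w(i),u(i)),\qquad
P_\varphi(w,u,A)=\sum_{i\in A}\tau_i\,|\varphi(w(i))-\varphi(u(i))|.
$$
The value $+\infty$ is allowed if $G$ is unbounded. As in \cite[Section 4.2]{AGSS}, a nonnegative function $P(w,u,A)$ is \emph{$1$-concave with constant $K$} if, for all finite families,
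$$
\sum_kP(w_k,u_k,A_k)\le K\sup_{\varphi\in\Omega}\sum_kP_\varphi(w_k,u_k,A_k).
$$
Placing the absolute value outside the sum in $P_\varphi$ would only strengthen this requirement.

\begin{definition}
For $1\le p<\infty$, let $\kappa_p(G)$ be the Lipschitz $p$-summing norm of the identity of $(V,d)$. It is the least $K\in[1,\infty]$ such that
$$
\sum_ka_k\,d(x_k,y_k)^p\le K^p\sup_{\varphi\in\Omega}\sum_ka_k|\varphi(x_k)-\varphi(y_k)|^p
$$
for all finite families of vertices $x_k,y_k$ and weights $a_k\ge0$.
\end{definition}

By the domination theorem \cite[Theorem 1]{FJ}, $\kappa_p(G)\le K$ if and only if there is a Borel probability measure $\nu$ on $\Omega$ with
\begin{equation}\label{dom}
d(x,y)^p\le K^p\int_\Omega|\varphi(x)-\varphi(y)|^p\,d\nu(\varphi),\qquad x,y\in V.
\end{equation}
Thus $\kappa_1(G)$ is also the dominated $\ell_1$ distortion of \cite{MR}. H\"older's inequality and the bound $|\varphi(x)-\varphi(y)|\le d(x,y)$ give $\kappa_p\le\kappa_1\le\kappa_p^p$.

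\begin{lemma}\label{concave}
The distance $d_\tau$ is $1$-concave with constant $K$ if and only if $\kappa_1(G)\le K$. In this case $\kappa_2(G)\le K$.
\end{lemma}

\begin{proof}
If $\kappa_1(G)\le K$, then \eqref{dom} gives $d_\tau\le K\int P_\varphi\,d\nu$, which implies $1$-concavity. Conversely, constant walks and $A_k=\mathbb N$ give the summing inequality with $a_k=1$. General weights follow by repeating terms and approximating.
\end{proof}

\begin{remark}
Lemma 4.3 and Theorem 4.5 of \cite{AGSS} assert domination by a single evaluation, with the same constant. In general a measure is needed. On the triangle, the indicator of a uniformly random vertex shows that $\kappa_1\le3/2$, but no $1$-Lipschitz function separates all three pairs by $2/3$. We do not use those statements. Corollary \ref{repr} gives a substitute for transitive graphs.
\end{remark}

From now on the hypothesis will be the weaker one, $\kappa_2(G)\le K<\infty$. A measure $\nu$ satisfying \eqref{dom} with $p=2$ is called \emph{dominating}. Given such a measure, consider the separable space $H=L^2(\nu)$ and the map $F\colon V\to H$ defined by $F(x)(\varphi)=\varphi(x)$. Then $F(v_0)=0$ and
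\begin{equation}\label{F}
\|F(x)-F(y)\|\le d(x,y)\le K\|F(x)-F(y)\|.
\end{equation}

\begin{definition}
We call $G$ \emph{homogeneous} in either of the following cases.
\begin{itemize}
\item[(i)] $G$ is locally finite and $\Gamma=\operatorname{Aut}(G)$ is transitive on $V$.
\item[(ii)] Some amenable discrete group $\Gamma$ acts transitively on $G$ by automorphisms.
\end{itemize}
\end{definition}

The first case includes all finite vertex-transitive graphs. The second allows infinite degrees, and is included in order to recover the linear theorem. The group acts on $\Omega$ by $(g\varphi)(x)=\varphi(g^{-1}x)-\varphi(g^{-1}v_0)$. The next result is the usual averaging argument (compare \cite[Proposition 4.4]{CTV}).

\begin{proposition}\label{invariant}
If $G$ is homogeneous and $\kappa_2(G)\le K$, there is a $\Gamma$-invariant dominating measure. For this measure, $(U_gh)(\varphi)=h(g^{-1}\varphi)$ defines an orthogonal representation on $H$, and
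\begin{equation}\label{cocycle}
F(gx)=U_gF(x)+F(gv_0).
\end{equation}
\end{proposition}

\begin{proof}
In case (i), $\Gamma$ is locally compact for pointwise convergence, compactly generated, and quasi-isometric to $G$. By \eqref{F} it embeds quasi-isometrically in a Hilbert space. Every compactly generated locally compact group with such an embedding is amenable. This is a consequence of \cite{BS,Bo86}; see \cite[Section 1]{CTV}.

So $\Gamma$ is amenable in both cases. It acts continuously and affinely on the set of dominating measures, which is nonempty, convex and weak* compact, and hence it has a fixed point. Finally, $(U_gF(x))(\varphi)=\varphi(gx)-\varphi(gv_0)$, which is \eqref{cocycle}.
\end{proof}

\section{Flatness of walks outside a bounded number of scales}\label{s3}

In this section $G$ is any graph with $\kappa_2(G)\le K$, and $\nu$, $H$ and $F$ are as above. The idea is to differentiate the evaluations as functions on $F(V)\subset H$. Their gradients form a Hilbert--Schmidt operator of norm at most $K$. Such an operator can be close to the identity only on about $K^2$ dimensions, and we will make it close to the identity on the displacements of walks.

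\subsection{Gradients of evaluations}

A \emph{field} is a family $Y=(Y_x)_{x\in V}$ of operators on $H$ with $\|Y\|=\sup_x\|Y_x\|<\infty$. Products and adjoints are taken vertex by vertex, and $\Lip(Y)$ is the Lipschitz constant of $x\mapsto Y_x$ in the operator norm. We measure the action of a field along walks by the seminorm
$$
[Y]_n=\sup\ \frac1n\Big\|\sum_{h=0}^{n-1}Y_{x_h}\big(F(x_{h+1})-F(x_h)\big)\Big\|,
$$
where the supremum runs over the walks of length $n$. When $\nu$ is $\Gamma$-invariant, we call $Y$ \emph{equivariant} if $Y_{gx}=U_gY_xU_g^{-1}$ for all $g$ and $x$.

\begin{lemma}\label{rules}
Let $Y,Z$ be fields and let $k,n$ be positive integers.
\begin{itemize}
\item[(i)] $[Y]_{kn}\le[Y]_n$.
\item[(ii)] For every walk of length $\ell\ge n$,
$$\Big\|\sum_{h<\ell}Y_{x_h}\big(F(x_{h+1})-F(x_h)\big)\Big\|\le2\ell\,[Y]_n.$$
\item[(iii)] $[ZY]_n\le\|Z\|\,[Y]_n+n\Lip(Z)\|Y\|$.
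\end{itemize}
\end{lemma}

\begin{proof}
For (i), cut the walk into $k$ pieces. For (ii), repeat the last vertex until the length is a multiple of $n$ not exceeding $2\ell$. This leaves the sum unchanged, and (i) applies. For (iii), write $Z_{x_h}=Z_{x_0}+(Z_{x_h}-Z_{x_0})$ and use $\|F(x_{h+1})-F(x_h)\|\le1$.
\end{proof}

\begin{lemma}\label{gradient}
For every $t>0$ there is a field $T^t$ such that, for all $x$ and $n$,
$$
\|T^t_x\|_{HS}\le K,\qquad \Lip(T^t)\le\frac1t,\qquad [I-T^t]_n\le\frac{2K^2t}{n}+\frac1{2t}.
$$
If $\nu$ is $\Gamma$-invariant, then $T^t$ is equivariant.
\end{lemma}

\begin{proof}
For $\varphi\in\Omega$ consider the McShane--Whitney extension
$$
f^\varphi(v)=\inf_{x\in V}\{\varphi(x)+K\|v-F(x)\|\},\qquad v\in H.
$$
By \eqref{F} it is finite and $K$-Lipschitz, and $f^\varphi\circ F=\varphi$. Apply the regularization of Lasry and Lions \cite{LL}:
$$
\psi(z)=\inf_{v\in H}\Big\{f^\varphi(v)+\frac{\|v-z\|^2}{4t}\Big\},\qquad
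f^\varphi_t(u)=\sup_{z\in H}\Big\{\psi(z)-\frac{\|z-u\|^2}{2t}\Big\}.
$$
Both functions are $K$-Lipschitz. Moreover $f^\varphi-K^2t\le\psi\le f^\varphi$ and $\psi\le f^\varphi_t\le\psi+K^2t/2$, so $|f^\varphi_t-f^\varphi|\le K^2t$.

The function $f_t^\varphi+\|\cdot\|^2/(2t)$ is convex, being a supremum of affine functions. Also,
$$
f_t^\varphi(u)-\frac{\|u\|^2}{2t}=\sup_z\Big\{\Big(\psi(z)-\frac{\|z\|^2}{4t}\Big)-\frac{\|z-2u\|^2}{4t}\Big\}
$$
is concave, because the expression in braces is jointly concave in $(u,z)$. A continuous function on a Hilbert space with these two properties is differentiable and has a $(1/t)$-Lipschitz gradient \cite{LL}.

Define
$$
(T^t_xv)(\varphi)=\big\langle\nabla f^\varphi_t(F(x)),v\big\rangle,\qquad v\in H.
$$
This is a Borel function of $\varphi$. Indeed, all the infima and suprema can be restricted to fixed countable sets, and a directional derivative is a limit of difference quotients. By Parseval's identity,
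$$
\|T_x^t\|_{HS}^2=\int\|\nabla f_t^\varphi(F(x))\|^2\,d\nu(\varphi)\le K^2 .
$$
The Lipschitz bound on the gradients and \eqref{F} give $\Lip(T^t)\le1/t$.

Take a walk of length $n$ and put $\Delta_h=F(x_{h+1})-F(x_h)$. Since $\|\Delta_h\|\le1$, Taylor's formula gives
$$
\big|f^\varphi_t(F(x_{h+1}))-f^\varphi_t(F(x_h))-(T^t_{x_h}\Delta_h)(\varphi)\big|\le\frac1{2t}.
$$
Add over $h$, and replace $f_t^\varphi\circ F$ by $\varphi$ at the two endpoints. We obtain
$$
\Big|\varphi(x_n)-\varphi(x_0)-\sum_{h<n}(T^t_{x_h}\Delta_h)(\varphi)\Big|\le2K^2t+\frac n{2t}.
$$
As $\varphi(x_n)-\varphi(x_0)=\sum_h\Delta_h(\varphi)$, the third estimate follows by taking the $L^2(\nu)$ norm.

Suppose finally that $\nu$ is invariant. By \eqref{cocycle}, $f^{g\varphi}(U_gv+F(gv_0))$ and $f^\varphi(v)$ differ by a constant. The regularization commutes with surjective isometries and with adding constants, so $\nabla f_t^{g\varphi}(F(gx))=U_g\nabla f_t^\varphi(F(x))$. This says that $T^t_{gx}U_g=U_gT^t_x$.
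\end{proof}

\subsection{Selection of the scales}

The field $T^t$ is almost constant at distances much smaller than $t$, but it acts as the identity only along walks much longer than $K^2t$. We need both properties at the same scale. An energy decrement argument achieves this at all but boundedly many scales.

\begin{theorem}\label{flatwalks}
Let $0<\eps\le1/4$ and let $\mu$ be a probability measure on $V$. There is a set $\mathcal E$ of at most $(K/\eps)^C$ integers with the following property. If $0\le a\le b$ are integers and $[a,b]\cap\mathcal E=\emptyset$, there are subspaces $H_z\subset H$, $z\in V$, and a function $e\colon V\to[0,\infty)$ such that
$$
\dim H_z\le\frac{K^2}{(1-\eps)^2},\qquad\int e\,d\mu\le\eps,
$$
and every walk $x_0,\dots,x_\ell$ in $B_G(z,2^b)$ with $\ell\ge2^a$ satisfies
\begin{equation}\label{tangent}
\dist\big(F(x_\ell)-F(x_0),H_z\big)\le\sum_{h<\ell}e(x_h).
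\end{equation}
If $\nu$ is invariant under a transitive group of automorphisms, one can take $e\equiv\eps$.
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Put
$$
\eta=\frac{\eps^2}5,\qquad\lambda=\frac{\eta^2}{16K^6},\qquad
J=\Big\lceil\frac{K^2}{\lambda\eta^2}\Big\rceil,\qquad m=\Big\lceil\frac{4K^4}{\eta^2}\Big\rceil,
$$
and let $L$ be the least power of $2$ with $L\ge3^{J+2}K^3/\eta$. For $j\ge1$ define $n_j=L^{2j+1}$ and $S_j=I-T^{t_j}$, where $t_j=L^{2j}$. By Lemma \ref{gradient},
\begin{equation}\label{Sj}
\|S_j\|\le2K,\qquad[S_j]_{n_j}\le\frac{3K^2}L,\qquad n_j\Lip(S_l)\le\frac1L\quad\text{for }l>j.
\end{equation}
For fields that are bounded in Hilbert--Schmidt norm, write $\langle Y,Z\rangle_\mu=\int\operatorname{tr}(Z_x^*Y_x)\,d\mu(x)$, and let $\|\cdot\|_\mu$ be the associated seminorm.

\emph{Step 2: the iteration.} We construct indices $1=k_0<k_1<\cdots$ and fields $Q_i$ and $R_i=I-Q_i$ such that
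\begin{equation}\label{induction}
\|Q_i\|_\mu^2\le K^2-i\lambda\eta^2,\qquad\|R_i\|\le2^{i+1}K,\qquad[R_i]_{n_{k_i}}\le\frac{3^{i+1}K^2}L.
\end{equation}
For $i=0$ take $Q_0=T^{t_1}$. Given $k_i$ and $Q_i$, look for indices $k_i<j<l$ with
\begin{equation}\label{correlated}
\langle S_jQ_i,S_lQ_i\rangle_\mu>\eta^2.
\end{equation}
If there are none, put $k_{i+1}=\infty$ and stop. Otherwise choose a pair with $l$ as small as possible, and put
$$
k_{i+1}=l,\qquad W=S_l^*S_j,\qquad Q_{i+1}=Q_i-\lambda WQ_i.
$$
We have $\langle WQ_i,Q_i\rangle_\mu>\eta^2$ and $\|WQ_i\|_\mu\le4K^3$. Therefore
$$
\|Q_{i+1}\|_\mu^2\le\|Q_i\|_\mu^2-2\lambda\eta^2+16K^6\lambda^2=\|Q_i\|_\mu^2-\lambda\eta^2.
$$

The order of the factors in $W$ matters, since Lemma \ref{rules}(iii) needs the slowly varying one on the left. With \eqref{Sj}, it gives $[W]_{n_j}\le(6K^3+2K)/L$. Also $\|W\|\le4K^2$ and $n_{k_i}\Lip(W)\le4K/L$. Hence
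$$
\lambda[W]_{n_j}\le\frac1L,\qquad\lambda\|W\|\le\frac14,\qquad\lambda n_{k_i}\Lip(W)\le\frac1{2KL}.
$$
Now $R_{i+1}=R_i+\lambda W-\lambda WR_i$. Thus $\|R_{i+1}\|\le\frac54\|R_i\|+\frac14\le2^{i+2}K$, and parts (i) and (iii) of Lemma \ref{rules} yield
\begin{align*}
[R_{i+1}]_{n_l}&\le[R_i]_{n_{k_i}}+\lambda[W]_{n_j}+\lambda[WR_i]_{n_{k_i}}\\
&\le\frac54[R_i]_{n_{k_i}}+\frac{1+2^i}L\le\frac{3^{i+2}K^2}L.
\end{align*}
This proves \eqref{induction} for $i+1$. By its first inequality, the process stops at some $i\le J$.

\emph{Step 3: the subspaces.} Let $k\ge k_i$ satisfy $k+m<k_{i+1}$, and put
$$
S=\frac1m\sum_{j=k+1}^{k+m}S_j.
$$
By the minimality of $k_{i+1}$, no two distinct indices in this sum satisfy \eqref{correlated}. Expanding the square,
$$
\|SQ_i\|_\mu^2\le\frac{4K^4}m+\eta^2\le2\eta^2.
$$
Moreover $\|S\|\le2K$ and $n_k\Lip(S)\le1/L\le\eta$. By Lemma \ref{rules}(iii) and \eqref{induction},
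$$
[SR_i]_{n_{k_i}}\le\frac{2\cdot3^{J+1}K^3+2^{J+1}K}L\le\eta.
$$
Take a walk of length $\ell\ge n_{k_i}$ in $B_G(z,n_k)$. At each of its vertices $x$, decompose the value of $S$ at $z$ as
$$
S_z=(S_z-S_x)+(SR_i)_x+(SQ_i)_x.
$$
Apply this to the increments of $F$ and add, using Lemma \ref{rules}(ii) for the middle term. The result is
\begin{equation}\label{Sz}
\big\|S_z\big(F(x_\ell)-F(x_0)\big)\big\|\le\sum_{h<\ell}\big(3\eta+\|(SQ_i)_{x_h}\|_{HS}\big).
\end{equation}

Define $e(x)=\eps^{-1}\big(3\eta+\|(SQ_i)_x\|_{HS}\big)$, so that $\int e\,d\mu\le5\eta/\eps=\eps$. Let $H_z$ be the spectral subspace of $S_z^*S_z$ for the interval $[0,\eps^2]$. Then $\|S_zv\|\ge\eps\dist(v,H_z)$ for every $v$, and \eqref{Sz} gives \eqref{tangent}. Each unit vector $v\in H_z$ satisfies $\|(I-S_z)v\|\ge1-\eps$, while $\|I-S_z\|_{HS}\le K$. Hence $(1-\eps)^2\dim H_z\le K^2$.

If $\nu$ is invariant under a transitive group, all the fields above are equivariant. Then $e$ is constant, and so it is at most $\eps$ everywhere.

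\emph{Step 4: the exceptional set.} Let $\mathcal E$ consist of the integers $c$ such that
$$
L^{-2m-2}n_{k_i}\le2^c\le n_{k_i}\qquad\text{for some finite }k_i.
$$
It has at most $(J+1)\big((2m+2)\log_2L+1\big)\le(K/\eps)^C$ elements, and it contains every $c\ge0$ with $2^c\le n_{k_0}$. Suppose that $[a,b]$ avoids $\mathcal E$, and let $i$ be the last index with $n_{k_i}<2^a$. If $k_{i+1}$ is finite, then $2^b<L^{-2m-2}n_{k_{i+1}}$, and Step 3 applies with $k=k_{i+1}-m-1$. Otherwise it applies with any sufficiently large $k$.
\end{proof}

\section{Representation of the metric by finitely many evaluations}\label{s4}

We now pass from flatness to a global embedding. Let $G$ be homogeneous with $\kappa_2(G)\le K$, let $\nu$ be the invariant measure of Proposition \ref{invariant}, and put $X=F(V)$.

\subsection{Covering numbers}

\begin{definition}
A set $Y\subset H$ is \emph{$(\eps,q)$-flat on $[s,R]$} if for each $z\in Y$ there is a subspace $H_z$ of dimension at most $q$ such that
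$$
\dist(x-y,H_z)\le\eps\|x-y\|\qquad\text{whenever }x,y\in Y\cap B(z,R),\ \|x-y\|\ge s.
$$
\end{definition}

Flatness passes to subsets.

\begin{proposition}\label{flat}
For $0<\eps\le1/4$ there is a set $\mathcal E$ of at most $(K/\eps)^C$ integers such that $X$ is $\big(\eps,K^2/(1-\eps)^2\big)$-flat on $[2^a,2^b]$ for all integers $0\le a\le b$ with $[a,b]\cap\mathcal E=\emptyset$.
\end{proposition}

\begin{proof}
Apply Theorem \ref{flatwalks} with $\eps/K$ in place of $\eps$. Enlarge its exceptional set by adding the $c=\lceil\log_2(2K)\rceil$ integers that precede each element. If $[a,b]$ avoids the enlarged set, the theorem applies to $[a,b+c]$.

Suppose that $F(x),F(y)\in B(F(z),2^b)$ and $\|F(x)-F(y)\|\ge2^a$. By \eqref{F}, a shortest walk from $x$ to $y$ has length at least $2^a$ and stays in $B_G(z,2K2^b)$. So the distance from $F(y)-F(x)$ to $H_z$ is at most $(\eps/K)d(x,y)\le\eps\|F(x)-F(y)\|$.
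\end{proof}

At the exceptional scales we have no information so far, and the degree is arbitrary. However, in a graph a covering estimate can be carried from one scale to the following ones.

\begin{lemma}\label{packing}
Let $q=\lfloor2K^2\rfloor$. There are $1\le r_0\le\exp((2K)^C)$ and $C_0$, both depending only on $K$, such that every $3r_0$-separated set $Y\subset X$ has the following property:
\begin{itemize}
\item[(P)] for $0<s\le R$, every $s$-separated subset of $Y$ that lies in a ball of radius $R$ has at most $C_0(R/s)^q$ points.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\mathcal E$ from Proposition \ref{flat} with $\eps=1/4$, and let the integer $M\le(2K)^C$ be the bound it gives for $|\mathcal E|$. Note that $K^2/(1-\eps)^2\le2K^2$. Let $\mathcal N(R,s)$ be the least number such that each set $X\cap B(z,R)$, $z\in X$, can be covered by that many balls of radius $s$ centred in $X$. If $X$ is $(1/4,q)$-flat on $[s,R]$, then
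\begin{equation}\label{volume}
\mathcal N(R,s)\le(4R/s)^q.
\end{equation}
Indeed, an $s$-separated subset of $X\cap B(z,R)$ projects injectively onto a $(3s/4)$-separated subset of a ball of radius $R$ in $H_z$, and we can compare volumes there.

Put $c=\lceil\log_2(2K)\rceil$ and $r_0=2^{(c+1)(M+1)}$, and let $\rho=2^a\ge r_0$. Among the $(c+1)(M+1)$ consecutive integers ending at $a$, some $c+1$ consecutive ones avoid $\mathcal E$. So $X$ is flat on an interval $[s,2^cs]\subset[\rho/r_0,\rho]$. The integer $\ell=\lfloor Ks\rfloor$ satisfies $K\rho/(2r_0)\le\ell\le\rho$.

By \eqref{F} and \eqref{volume}, every graph ball of radius $2\ell$ is covered by at most $\beta=(16K)^q$ graph balls of radius $\ell$. Since $B_G(z,(k+1)\ell)$ is the $\ell$-neighbourhood of $B_G(z,k\ell)$, induction shows that it is covered by at most $\beta^k$ of them. As $2K\rho\le4r_0\ell$, another use of \eqref{F} gives
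\begin{equation}\label{onestep}
\mathcal N(2\rho,\rho)\le\beta^{4r_0}.
\end{equation}

Now let $r_0\le2^a\le2^b$. At most $2M$ of the intervals $[j,j+1]\subset[a,b]$, $j\in\Z$, meet $\mathcal E$, and the others form at most $M+1$ intervals that avoid it. Composing the covers \eqref{volume} and \eqref{onestep},
$$
\mathcal N(2^b,2^a)\le C_12^{q(b-a)},\qquad C_1=\beta^{8Mr_0}4^{q(M+1)}.
$$

Consider a subset as in (P) with at least two points. Let $2^a$ be the largest power of $2$ not exceeding $\max\{s/3,r_0\}$. Then $2^a\ge\max\{s/6,r_0\}$, and a ball of radius $2^a$ contains at most one point of the subset. The subset lies in a ball centred at one of its points, of radius $2^b$ with $2^a\le2^b\le4R$. This proves (P) with $C_0=24^qC_1$.
\end{proof}

\subsection{Dimension reduction}

The next lemma embeds a whole flat range of scales at once, however long it is. The use of the Lov\'asz local lemma to keep the dimension proportional to $q$ follows Naor and Neiman \cite{NN}. We use it in this form \cite{AS}: if each of finitely many events has probability at most $p$ and is independent of the family of all the others except at most $k\ge1$ of them, and $8pk\le1$, then with positive probability none occurs. We write $|\cdot|$ for the Euclidean norm.

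\begin{lemma}\label{block}
For every integer $q\ge1$ and every $C_0\ge1$ there is a power of two $\Lambda\ge16$ with the following property. Let $Y\subset H$ be a finite set satisfying (P), and let $0<s\le R$. Suppose that either $R\le\Lambda s$ or $Y$ is $(1/\Lambda,q)$-flat on $[s,R]$. Then there is a $1$-Lipschitz map $\Phi\colon Y\to\R^{6q}$ with $|\Phi|\le R$ and
$$
|\Phi(x)-\Phi(y)|\ge\Lambda^{-3}\|x-y\|\qquad\text{whenever }s\le\|x-y\|\le R.
$$
\end{lemma}

\begin{proof}
The constants in the $O(\cdot)$ notation depend on $q$ and $C_0$, but not on $\Lambda$. Put $\delta=1/\Lambda$ and $\rho=R/(10\Lambda)$. Call a pair $(x,y)$ in $Y$ \emph{admissible} if $s\le\|x-y\|\le R$. In the flat case, let $H_z$ be the subspaces given by flatness. Otherwise put $H_z=\{0\}$, and note that admissible pairs are then at distance at least $10\rho$. In both cases, for $z\in Y$,
\begin{equation}\label{near}
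\dist(x-y,H_z)\le\delta\|x-y\|\qquad\text{for admissible }x,y\in B(z,4\rho).
\end{equation}

\emph{Step 1: local coordinates.} Let $Z$ be a maximal $\rho$-separated subset of $Y$. Let $\Pi_z$ be the orthogonal projection onto $H_z$, which we identify with a subspace of $\R^q$. Fix a smooth $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Define $\Psi=(\Psi_z)_{z\in Z}$ on $H$ by
$$
\Psi_z(u)=\chi\big(\|u-z\|^2/\rho^2\big)\,\big(\rho,\Pi_z(u-z)\big)\in\R^{q+1}.
$$
By (P), each point of $H$ lies in $O(1)$ of the balls $B(z,3\rho)$. Hence
\begin{equation}\label{Psi}
|\Psi|=O(\rho),\qquad\|\Psi'\|=O(1),\qquad\|\Psi''\|=O(1/\rho).
\end{equation}
For an admissible pair put
$$
\sigma(x,y)=\frac{\Psi(x)-\Psi(y)}{\min\{\|x-y\|,\rho\}}.
$$
This vector has norm $O(1)$ and has $O(1)$ nonzero coordinates.

We claim that $|\sigma(x,y)|\ge1/8$. Choose $z\in Z$ with $\|x-z\|\le\rho$, and let $\xi=|\Psi_z(x)-\Psi_z(y)|$. If $\|y-z\|\ge3\rho$, then $\xi\ge\rho$. Otherwise, with $\theta=1-\chi(\|y-z\|^2/\rho^2)$,
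$$
\Psi_z(x)-\Psi_z(y)=\big(\theta\rho,\ \Pi_z(x-y)+\theta\,\Pi_z(y-z)\big).
$$
Thus $\theta\rho\le\xi$, and \eqref{near} gives $\|x-y\|/2\le\|\Pi_z(x-y)\|\le4\xi$. The claim follows.

\emph{Step 2: types of pairs.} Take a maximal $\delta^2\rho$-separated subset of $Y$ as a set of centres, and split $Y$ into cells by assigning each point to a nearest centre. For each centre $c$ fix a $\delta$-net of the unit ball of $H_c$ with at most $(3\Lambda)^q$ points. We assign a type to each admissible pair.

If $\|x-y\|\ge\delta\rho$, the type is the ordered pair of cells containing $x$ and $y$. For two pairs of this type, the numerators of $\sigma$ differ by $O(\delta^2\rho)$. So do the denominators, which are at least $\delta\rho$.

If $\|x-y\|<\delta\rho$, let $c$ be the centre of the cell of $x$. By \eqref{near}, the vector $(x-y)/\|x-y\|$ is within $2\delta$ of a point $v$ of the net in $H_c$. The type is $(c,v)$. The segment $[x,y]$ lies in $B(c,2\delta\rho)$, so \eqref{Psi} gives $|\sigma(x,y)-\Psi'(c)v|=O(\delta)$.

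In both cases, the vectors $\sigma$ of two pairs of the same type differ by $O(\delta)$. Choose a representative pair of each type. If the block of $\sigma(x,y)$ indexed by $z\in Z$ is nonzero, then one of $x,y$ lies in $B(z,3\rho)$ and the other in $B(z,2R)$. By (P), $O(\Lambda^{2q})$ cells meet $B(z,4\rho)$ and $O(\Lambda^{3q})$ cells meet $B(z,2R)$. So each block is nonzero for $O(\Lambda^{5q})$ representatives.

\emph{Step 3: a random linear map.} Let $\Xi$ be a matrix with $6q$ rows and $(q+1)|Z|$ columns, whose entries are independent and uniform in $[-1,1]$. For vectors $v$ with $O(1)$ nonzero coordinates we always have $|\Xi v|=O(|v|)$. Hence there is $C_2=O(1)$ such that $|\Xi\sigma-\Xi\sigma'|\le C_2\delta$ for the vectors $\sigma,\sigma'$ of any two pairs of the same type.

For each representative, consider the event $|\Xi\sigma|\le(C_2+1)\delta$. By Step 1, some coordinate of $\sigma$ is bounded below in absolute value by a constant depending only on $q$ and $C_0$. Conditioning on the other columns shows that the event has probability $O(\Lambda^{-6q})$. It depends only on the columns in $O(1)$ blocks, so it shares entries of $\Xi$ with $O(\Lambda^{5q})$ other events. If $\Lambda$ is large enough, the local lemma gives a matrix for which none of these events occurs. Then $|\Xi\sigma(x,y)|\ge\delta$ for every admissible pair.

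By \eqref{Psi}, there is $C_3=O(1)$ such that $\Phi=\Xi\Psi/C_3$ is $1$-Lipschitz and bounded by $\rho$. For admissible pairs,
$$
|\Phi(x)-\Phi(y)|\ge\frac{\delta}{C_3}\min\{\|x-y\|,\rho\}\ge\frac{\|x-y\|}{10C_3\Lambda^2}.
$$
It remains to require $\Lambda\ge10C_3$.
\end{proof}

We can now prove the main result. The maps for different ranges are superposed as in Assouad's embedding theorem \cite{As}. No snowflaking is needed, because the number of ranges is bounded.

\begin{theorem}\label{main}
For every $K\ge1$ there are constants $D=D(K)$ and $r=r(K)\le\exp((2K)^C)$ with the following property. If $G$ is homogeneous and $\kappa_2(G)\le K$, in particular if $d_\tau$ is $1$-concave with constant $K$, then there are $\varphi_1,\dots,\varphi_N\in\Omega$ with $N\le108K^2$ such that
$$
d(x,y)\le D\max_{j\le N}|\varphi_j(x)-\varphi_j(y)|+r,\qquad x,y\in V.
$$
Conversely, if any graph satisfies this inequality for some $N$, $D$ and $r$, then its distance $d_\tau$ is $1$-concave with constant $ND+2r$.
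\end{theorem}

\begin{proof}
Take $q$, $r_0$ and $C_0$ from Lemma \ref{packing}, and then $\Lambda$ from Lemma \ref{block}. Apply Proposition \ref{flat} a second time, now with $\eps=1/\Lambda$. It gives a set $\mathcal E'$ with at most $M'$ elements, where $M'$ depends only on $K$.

Let $X_0$ be a maximal $3r_0$-separated subset of $X$, and let $Y\subset X_0$ be finite. Cover $[1,\operatorname{diam}Y]$ by finitely many consecutive intervals $[\Lambda^k,\Lambda^{k+1}]$, starting at $k=0$. At most $2M'$ of them contain a number $2^c$ with $c\in\mathcal E'$. Merge each maximal run of the remaining ones. We obtain at most $4M'+1$ consecutive intervals $[a_j,a_{j+1}]$, with $a_0=1$ and $a_{j+1}\ge\Lambda a_j$. Each of them satisfies one of the two hypotheses of Lemma \ref{block}. Let $\Phi_j$ be the corresponding maps, and put
$$
\Theta_c=\sum_{j\equiv c\ (\mathrm{mod}\ 9)}\Lambda^{-4\lfloor j/9\rfloor}\Phi_j,\qquad c=0,\dots,8.
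$$
Each $\Theta_c$ is $2$-Lipschitz.

Let $\|x-y\|\in[a_j,a_{j+1}]$ and $c\equiv j\pmod 9$. For the terms of index $j+9l$, $l\ge1$, we use the Lipschitz bound. For those of index $j-9l$ we use $|\Phi_{j-9l}|\le a_{j-9l+1}\le\Lambda^{1-9l}\|x-y\|$. This gives
$$
\Lambda^{4\lfloor j/9\rfloor}\,\frac{|\Theta_c(x)-\Theta_c(y)|}{\|x-y\|}
\ge\Lambda^{-3}-\sum_{l\ge1}\Lambda^{-4l}-2\sum_{l\ge1}\Lambda^{1-5l}\ge\frac{\Lambda^{-3}}2.
$$
So $\Theta=(\Theta_0,\dots,\Theta_8)$ has $N=54q\le108K^2$ coordinates, each $2$-Lipschitz, and
$$
|\Theta(x)-\Theta(y)|\ge\gamma\|x-y\|,\qquad\gamma=\tfrac12\Lambda^{-3-2M'}.
$$
If $X_0$ is infinite, exhaust it by finite sets, normalize the maps to vanish at a common point, and pass to a pointwise convergent subsequence. We obtain a map $\Theta$ with the same bounds on all of $X_0$.

Choose $\pi\colon V\to X_0$ with $\|\pi(x)-F(x)\|\le3r_0$. Distinct vertices are at distance at least $1$, so $\pi$ is $7r_0$-Lipschitz. The coordinates of $\Theta\circ\pi/(14r_0)$ therefore define elements $\varphi_1,\dots,\varphi_N$ of $\Omega$. By \eqref{F},
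\begin{align*}
d(x,y)&\le K\|\pi(x)-\pi(y)\|+6Kr_0\\
&\le\frac{14Kr_0\sqrt N}\gamma\,\max_j|\varphi_j(x)-\varphi_j(y)|+6Kr_0.
\end{align*}

For the converse, let $\nu_0$ be the law of a function on $V$ with independent uniform values in $\{0,1\}$. Such a function is $1$-Lipschitz, and it separates any two distinct vertices with probability $1/2$. The measure $D\sum_j\delta_{\varphi_j}+2r\nu_0$ has mass $ND+2r$, and the integral of $|\varphi(x)-\varphi(y)|$ against it is at least $d(x,y)$. So \eqref{dom} holds with $p=1$ and constant $ND+2r$, and Lemma \ref{concave} applies.
\end{proof}

\section{Applications: proximities, groups and sharpness}\label{s5}

We first return to the representation problem of \cite{AGSS}. When the degree is bounded, one more evaluation removes the additive error. A single family then represents all the additive proximities dominated by $d_\tau$.

\begin{corollary}\label{repr}
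Let $G$ be a finite vertex-transitive graph of degree at most $\Delta$, and suppose that $d_\tau$ is $1$-concave with constant $K$. There are $\varphi_0,\dots,\varphi_N\in\Omega$, $N\le108K^2$, and a constant $D'=D'(K,\Delta)$ with the following property. Every function $P(w,u,A)$ that is additive in $A\subset\mathbb N$ and satisfies $0\le P\le d_\tau$ can be written as
$$
P(w,u,A)=\sum_{i\in A}\tau_i\,s_i^{w,u}\sum_{j=0}^N|\varphi_j(w(i))-\varphi_j(u(i))|,\qquad0\le s_i^{w,u}\le D'.
$$
\end{corollary}

\begin{proof}
Take $\varphi_1,\dots,\varphi_N$ from Theorem \ref{main}. The number $k=|B_G(v_0,2r)|$ is bounded in terms of $K$ and $\Delta$. Colour the vertices greedily with the numbers $1/k,2/k,\dots,1$, so that distinct vertices at distance at most $2r$ receive different colours. This defines $\varphi_0\in\Omega$. Using $\varphi_0$ if $d(x,y)\le2r$ and the theorem otherwise, we get
$$
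d(x,y)\le D'\sum_{j=0}^N|\varphi_j(x)-\varphi_j(y)|,\qquad D'=\max\{2D,2rk\}.
$$
The set function $P(w,u,\cdot)$ is dominated by a finite measure, so it is the sum of its values on singletons. Define $s_i^{w,u}$ by the required formula for $A=\{i\}$, with $s_i^{w,u}=0$ if $w(i)=u(i)$.
\end{proof}

\begin{remark}
Under the same hypotheses, property (P) gives $|X_0|\le C_0(\operatorname{diam}G)^{2K^2}$, and every vertex is within distance $3Kr_0$ of $F^{-1}(X_0)$. So $|V|\le C_{K,\Delta}(\operatorname{diam}G)^{2K^2}$. In particular, the $1$-concavity constant tends to infinity along any sequence of transitive graphs of bounded degree with $|V|\to\infty$ and diameter $|V|^{o(1)}$.
\end{remark}

For unbounded graphs the large-scale geometry is determined completely, with the same dimension bound as in the linear theorem. As in Ozawa's proof of Gromov's theorem \cite{Oz}, an invariant Hilbert--Schmidt operator will supply a finite-dimensional subrepresentation. We also need a known fact on Euclidean isometry groups (compare \cite[Appendix B]{CTV}), whose proof we include.

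\begin{lemma}\label{orbit}
If a group acts by isometries on a finite-dimensional Euclidean space, the orbit $O$ of $0$ is at finite Hausdorff distance from a linear subspace.
\end{lemma}

\begin{proof}
The convex cone $\mathcal C=\{v:\sup_{o\in O}\langle v,o\rangle<\infty\}$ is invariant under the linear parts of the isometries. Its relative interior is invariant under their compact closure, so by averaging it contains a fixed vector $\bar v$. The map $g\mapsto\langle\bar v,g0\rangle$ is a homomorphism into $\R$ that is bounded above, and hence it vanishes. Thus $-\bar v\in\mathcal C$, so $0$ is in the relative interior and $\mathcal C$ is a subspace. It follows that $O$ lies within bounded distance of $\mathcal C^\perp$.

Suppose that $\mathcal C^\perp$ contains points arbitrarily far from $O$. Move each of them by a group element that sends an almost nearest point of $O$ to $0$. We obtain points $u_n\in O+\mathcal C^\perp$ with $|u_n|\to\infty$ and $|u_n-o|\ge|u_n|-1$ for all $o\in O$. A cluster point $v$ of $u_n/|u_n|$ is a unit vector in $\mathcal C^\perp$ with $\langle v,o\rangle\le1$ on $O$. Then $v\in\mathcal C$, a contradiction.
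\end{proof}

\begin{theorem}\label{groups}
A homogeneous graph $G$ has $\kappa_2(G)<\infty$ if and only if it is quasi-isometric to $\R^k$ for some $k\ge0$, and then $k\le\kappa_2(G)^2$. In particular, the identity of a finitely generated group with a word metric is Lipschitz $p$-summing for some, or all, $1\le p<\infty$ if and only if the group is virtually abelian.
\end{theorem}

\begin{proof}
The coordinates of a quasi-isometry from $G$ to $\R^k$ are Lipschitz. After rescaling they satisfy \eqref{goal}, so $\kappa_2(G)<\infty$.

Conversely, let $K=\kappa_2(G)<\infty$ and $0<\eps\le1/4$, and put $q=K^2/(1-\eps)^2$. By Proposition \ref{flat}, there is $s$ such that $X$ is $(\eps,q)$-flat on $[s,R]$ for every $R\ge s$. The set
$$
\Sigma=\Big\{\frac{x-y}{\|x-y\|}:x,y\in X,\ \|x-y\|\ge s\Big\}
$$
is invariant under all the operators $U_g$. Consider the Hilbert--Schmidt operators $T$ with $0\le T\le I$ and $\langle Tv,v\rangle\ge1-\eps^2$ for all $v\in\Sigma$. They form a closed convex set, invariant under conjugation by the $U_g$. This set is nonempty: the projections onto the subspaces given by flatness at $F(v_0)$ have Hilbert--Schmidt norm at most $\sqrt q$, and any weak cluster point as $R\to\infty$ belongs to it. Its unique element $T$ of least norm therefore commutes with every $U_g$.

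Let $\Pi$ be the spectral projection of $T$ for $[1/2,1]$. It has finite rank and commutes with the $U_g$. Since $T\le(I+\Pi)/2$, we have $\|\Pi v\|^2\ge1-2\eps^2$ for $v\in\Sigma$. So $\Pi F$ is a quasi-isometry onto its image. By \eqref{cocycle}, this image is the orbit of $0$ under an isometric action of $\Gamma$ on $\Pi H$. Lemma \ref{orbit} shows that $G$ is quasi-isometric to some $\R^k$.

It follows that $\mathcal N(R,s)$ grows at least like a multiple of $R^k$. The volume estimate \eqref{volume} gives $k\le K^2/(1-\eps)^2$, and we let $\eps\to0$. The last assertion follows because a finitely generated group quasi-isometric to $\Z^k$ has a finite index subgroup isomorphic to $\Z^k$ \cite[Corollary 1.5]{CTV}.
\end{proof}

\begin{remark}
The Dvoretzky--Rogers theorem is a special case. Take a countable dense $\mathbb Q$-subspace of a separable Banach space, and join two points if their distance is less than $1$. The graph is homogeneous, and $\|x-y\|\le d(x,y)\le\|x-y\|+1$. If the identity of the Banach space is $2$-summing, a mixture of its Pietsch measure and the measure $\nu_0$ above shows that $\kappa_2<\infty$. The space is then quasi-isometric to $\R^k$, and so it is finite-dimensional.
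\end{remark}

We close the section with three examples that delimit the results.

\begin{example}[The dimension]
On the grid $\Z^k$, take $\varphi(x)=\sum_i\pm x_i$ with independent uniform signs. The mean of $|\varphi(x)-\varphi(y)|^2$ is $|x-y|^2\ge d(x,y)^2/k$. Hence $\kappa_2(\Z^k)\le\sqrt k$, and the bound of Theorem \ref{groups} is attained. Khintchine's inequality also gives $\kappa_1(\Z^k)\le C\sqrt k$. By volume growth, \eqref{goal} requires $N\ge k$. So the order $K^2$ in Theorem \ref{main} is optimal under either hypothesis.
\end{example}

\begin{example}[The additive error]
Let $n=2^k$, $k\ge2$, and $h\ge2$. The lamplighter graph has vertices $(f,i)$, where $f\colon\Z_n\to\Z_h$ and $i\in\Z_n$. An edge either moves $i$ by one step or changes $f(i)$ arbitrarily. This graph is vertex-transitive. For $x=(f,i)$ and $y=(f',i')$, let $\ell$ be the largest cyclic distance from $i$ to a point of $\{i'\}\cup\{f\ne f'\}$. Then $d(x,y)\le7\ell+1$.

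For $t\in\{2,4,\dots,n/2\}$, choose a uniformly random coset $Z$ of $t\Z_n$. Put $\varphi(f,i)=\pm\dist(i,Z)$, with an independent sign on each component of the subgraph $\{(f,i):i\notin Z\}$. This function is $1$-Lipschitz. If $t\le\ell<2t$, no component contains both $x$ and $y$, so the mean of $|\varphi(x)-\varphi(y)|^2$ is at least $t^2/16$. Pairs with $\ell\le1$ are handled by $\nu_0$. Averaging these $k$ laws gives $\kappa_2\le C\sqrt k$, uniformly in $h$.

The $h$ vertices $(f,0)$ with $f$ constant have mutual distances between $n$ and $2n$. For fixed $N$ and large $h$, two of them have almost the same values under any $N$ elements of $\Omega$. So if \eqref{goal} holds with constants independent of $h$, then $r\ge n$. Thus the additive constant in Theorem \ref{main} must be at least $\exp(K^2/C)$ for large $K$.
\end{example}

\begin{example}[Homogeneity]
Consider the star with $h$ arms of length $n$. Let $\varphi$ be the distance to the centre, with an independent sign on each arm. This gives $\kappa_2\le\sqrt2$. The $h$ endpoints are at mutual distance $2n$, so \eqref{goal} fails for any fixed $N$, $D$ and $r$ when $n$, and then $h$, are large.
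\end{example}

\section{Potential extensions: Hilbert embeddings without domination}\label{s6}

Theorem \ref{groups} does not settle the conjecture of \cite{CTV}. It covers the bi-Lipschitz embeddings into $L^2(\nu)$, for a probability measure $\nu$, that are also Lipschitz into $L^\infty(\nu)$. This extra condition is what produces the Hilbert--Schmidt fields of Lemma \ref{gradient}, and we do not know how to construct them from a Hilbert embedding alone.

Two other questions remain. The constant $D(K)$ given by our proof is computable but very large. Proposition \ref{flat} gives local embeddings of distortion $O(K)$ in dimension $O(K^2)$ outside polynomially many scales, so one may ask whether $D(K)$ can be taken polynomial as well. Finally, for transitive graphs of infinite degree we assumed amenability in order to obtain an invariant measure. Theorem \ref{flatwalks} does not need it, and it may be unnecessary in Theorem \ref{main} too.

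\end{document}
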